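# On Causal Learning without Faithfulness: A Short Proof of the Lin–Zhang Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a learner who must identify, from observational data alone, the Markov equivalence class of a causal Bayesian network on finitely many categorical variables. No method succeeds in the limit for every network. Lin and Zhang (2020) proved that three weaker demands can be met at once: convergence almost everywhere, on a maximal domain, and with adherent local uniformity. They also proved that every method meeting these demands succeeds for every faithful network. This paper gives a much shorter, self-contained proof of their theorem and of its strengthened form. Where they test every conditional independence statement and combine the verdicts, we use a single shrinking ball around the empirical distribution. The only probabilistic estimate is one application of Chebyshev's inequality. The same argument covers countably valued variables and nondegenerate linear Gaussian networks.

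## 1. Introduction

Suppose that we can sample from a causal system but cannot intervene on it. Two graphs that are not Markov equivalent may then fit the same distribution, and a learning method that settles on one is wrong whenever the other is true. The customary response is to design methods that succeed at least for the *faithful* networks (Spirtes, Glymour, and Scheines, 2000).

Lin and Zhang (2020) showed that this custom follows from three demands, none of which mentions faithfulness. A method should converge to the truth

- $(a)$ almost everywhere,
- $(b)$ on a maximal domain,
- $(c)$ with adherent local uniformity.

Some method meets all three, and every such method succeeds for all faithful networks.

Their proof passes through seventeen lemmas and propositions. Much of that work arises because their method first estimates the set of all conditional independence statements true of the distribution. A test must be built for each statement, with a Lipschitz bound on its statistic and a concentration inequality. The estimated set can also change under arbitrarily small perturbations of the distribution, so a further argument must show that the resulting errors leave the output unchanged. *Does the theorem require estimating that set at all?* It does not.

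> **Strategy.** Identify each hypothesis with the set of distributions it allows, called its model. Ask only one kind of question about the data: does a small ball around the empirical distribution meet a given closed set?

That question is asked for two purposes.

- Asked of a *single point*, it shows that a method satisfies $(b)$ exactly when, under every distribution, it converges to some model containing that distribution. The requirement of success for faithful networks then takes a few lines.
- Asked of *each model in turn*, from smaller to larger, it gives a method satisfying $(a)$, $(b)$, and $(c)$: output the first model that meets the ball.

Several ingredients come from earlier work. The two theorems are Lin and Zhang's. So are the ideas of ordering the hypotheses and of patching a method to contradict maximality, and lemma 4 below is their sacrifice lemma with its argument condensed. Proving genericity with polynomials goes back to Spirtes et al. (2000) and Meek (1995). The interpolation of conditional probability tables in lemma 5 is that of Boeken, Forré, and Mooij (2024). Testing with shrinking neighborhoods is classical (Cover, 1973; Dembo and Peres, 1994), and choosing the first unrefuted hypothesis on a list is Gold's (1967) identification by enumeration.

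What this paper adds is the reduction to one ball and the characterization of $(b)$ in lemma 3. Together they remove the independence tests, their combination, and the stability argument. We know of no complete earlier proof other than the original. Parts of it could now be replaced by general theorems on testability (Genin and Kelly, 2017; Boeken et al., 2026) and on the typicality of faithfulness (Boeken et al., 2024). That would move the work into citations and still leave the combination of tests to be analyzed. The proof here cites only the textbook factorization of a Bayesian network.

Sections 2 and 3 give the definitions, with defined terms in **boldface**. Sections 4 and 5 state the theorems. Section 6 proves what $(a)$+$(b)$+$(c)$ requires of a method. Appendix A proves that such a method exists, and appendix B settles the two remaining clauses. Section 7 and appendix C concern other kinds of variables.

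## 2. Review of Standard Definitions

Let $\mathcal V=\{X_1,\dots,X_K\}$ consist of **categorical** variables, each having a finite range with at least two values. Let $\mathcal D$ be the set of all their joint distributions, with zero probabilities allowed. By a **graph** we mean a directed acyclic graph on $\mathcal V$.

A graph $G$ is **Markov** to $P\in\mathcal D$ if, under $P$, each variable is independent of its other non-descendants given its parents. The pair $(G,P)$ is then a **causal state**, or causal Bayesian network. Let $\mathcal S$ be the set of all causal states. The factorization theorem (Lauritzen, 1996, theorem 3.27) says that $G$ is Markov to $P$ if and only if
$$
P(x)=\prod_{i=1}^K p_i\big(x_i\mid x_{\mathrm{pa}(i)}\big) \tag{1}
$$
for some conditional probability tables $p_1,\dots,p_K$, where $\mathrm{pa}(i)$ indexes the parents of $X_i$ in $G$.

Write $\mathcal I(P)$ for the set of conditional independence statements true of $P$. Write $\mathcal I(G)$ for the set of those true of every distribution to which $G$ is Markov. Thus $\mathcal I(G)\subseteq\mathcal I(P)$ in every causal state, and the state is **faithful** when equality holds. Graphs $G$ and $G'$ are **Markov equivalent** when $\mathcal I(G)=\mathcal I(G')$. The hypothesis $H_G$ says that the true graph is Markov equivalent to $G$.

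A **learning method** $L$ assigns such a hypothesis to every finite data set. Let $L_n$ be its output on $n$ IID observations, and let $\mathbb P_P$ denote probability when these are drawn from $P$. The method **converges to the truth** in $(G,P)$ if
$$
\mathbb P_P(L_n=H_G)\to1 .
$$
The states in which this happens form its **domain of convergence**. Convergence is **uniform** on a set of states if the infimum of these probabilities over the set tends to $1$.

Give $\mathcal S$ the metric $\delta(G,G')+\Delta(P,P')$, where $\delta$ is any metric on graphs and $\Delta$ is total variation distance. Following Lin and Zhang, say that $L$ converges to the truth

- $(a)$ **almost everywhere** if the complement of its domain of convergence is nowhere dense in $\mathcal S$;
- $(b)$ **on a maximal domain** if no method's domain of convergence properly includes that of $L$;
- $(c)$ **with adherent local uniformity** if each state in its domain of convergence has a neighborhood in $\mathcal S$ on which convergence is uniform.

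## 3. Key Definitions: Models, Cells, and the Ball

The **model** of a graph $G$ is $M_G=\{P\in\mathcal D: G\text{ is Markov to }P\}$. For example, $\mathcal D$ is the model of a complete graph. We have
$$
M_G\subseteq M_{G'}\iff \mathcal I(G')\subseteq\mathcal I(G). \tag{2}
$$
From left to right, a statement true throughout $M_{G'}$ is true throughout any subset. From right to left, the statements that define $M_{G'}$ belong to $\mathcal I(G')$, so they hold throughout $M_G$. By (2), two graphs are Markov equivalent exactly when they have the same model. *From now on, we identify the hypothesis $H_G$ with the model $M_G$.*

Regard distributions as vectors with the Euclidean norm $\|\cdot\|$, which induces the same topology as $\Delta$. Independence of $\mathbf U$ and $\mathbf V$ given $\mathbf W$ means that, for all values $u,v,w$,
$$
P(u,v,w)\,P(w)-P(u,w)\,P(v,w)=0. \tag{3}
$$
So each model is the common zero set in $\mathcal D$ of some polynomials. In particular, it is closed.

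Given a method $L$, define the **cell** of a model $M$ by
$$
C_M=\{P\in M:\ \mathbb P_P(L_n=M)\to1\}.
$$
Then $L$ converges to the truth in $(G,P)$ exactly when $P\in C_{M_G}$. *Cells of distinct models are disjoint*, since two incompatible events cannot both have probability tending to $1$.

There are finitely many graphs, so a small enough ball in $\mathcal S$ involves only one graph. Hence $\mathcal S$ is a finite disjoint union of the open sets $\{G\}\times M_G$, and the three demands read as follows.

- $(a)$ For every model $M$, the set $M\setminus C_M$ is nowhere dense in $M$.
- $(b)$ No method has cells $C'_M\supseteq C_M$ for all $M$ with some inclusion proper.
- $(c)$ Whenever $P\in C_M$, we have $\mathbb P_Q(L_n=M)\to1$ uniformly over $Q$ in some neighborhood of $P$ in $M$.

Finally, let $\hat P_n$ be the empirical distribution of $n$ observations, and define **the ball**
$$
B_n=\{R\in\mathcal D:\ \|R-\hat P_n\|<n^{-1/4}\}.
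$$
Under any $Q\in\mathcal D$, we have $\mathbb E\|\hat P_n-Q\|^2=\frac1n\sum_xQ(x)(1-Q(x))\le\frac1n$. Chebyshev's inequality therefore gives
$$
\mathbb P_Q(Q\in B_n)\ \ge\ 1-n^{-1/2}. \tag{4}
$$

## 4. Main Result & Discussion

**Theorem 1** (Lin and Zhang, 2020). *Let $\mathcal V$ be a finite set of at least two categorical variables. For the problem of learning the true Markov equivalence hypothesis on the space $\mathcal S$ of all causal states:*

1. *No method converges to the truth in every state. In particular, none does so uniformly on $\mathcal S$.*
2. *Some method satisfies $(a)$+$(b)$+$(c)$.*
3. *Every method that satisfies $(a)$+$(b)$+$(c)$*
   - *3.1. converges to the truth in every faithful state;*
   - *3.2. fails to do so in every unfaithful state whose distribution is also that of a faithful state.*

In the language of section 3, the obstacle in clause 1 is that models overlap while cells cannot. A distribution that lies in several models can be awarded to at most one of them. Clause 2 will be proved by awarding it to whichever comes first on a suitable list. Clause 3 holds because, when one of those models is included in all the others, the three demands force the award to go to that one.

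## 5. Main Result Strengthened

A causal state $(G,P)$ is **minimal** if no causal state $(G',P)$ has $\mathcal I(G)\subsetneq\mathcal I(G')$. It is **u-minimal** if, in addition, every minimal state with distribution $P$ has a graph Markov equivalent to $G$. See Pearl (2009) and Zhang (2013) for these conditions.

Call a model **minimal at $P$** if it contains $P$ and no model properly included in it contains $P$. By (2), a state $(G,P)$ is minimal exactly when $M_G$ is minimal at $P$. It is u-minimal exactly when $M_G$ is the only model minimal at $P$.

**Theorem 2** (Lin and Zhang, 2020). *In the setting of theorem 1:*

1. *Every method that satisfies $(a)$+$(b)$+$(c)$*
   - *1.1. converges to the truth in every u-minimal state, and these include all faithful states;*
   - *1.2. fails to do so in every state that is not minimal.*
2. *For each state that is minimal but not u-minimal, some method satisfying $(a)$+$(b)$+$(c)$ converges to the truth in it, and another does not.*

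The proof of clause 1 divides the labor between the demands. Demand $(b)$ ensures that each distribution lies in some cell. Demands $(a)$ and $(c)$ ensure that this is the cell of a model minimal at that distribution.

## 6. Proof of Two Important Lemmas

**Lemma 3 (The Covering Lemma).** *A method satisfies $(b)$ if and only if its cells cover $\mathcal D$.*

*Proof.* If the cells cover $\mathcal D$, none can be enlarged without meeting another, so $(b)$ holds.

Conversely, suppose that $P$ lies in no cell of $L$. Let $L'$ output the model $\mathcal D$ when $P\in B_n$, and copy $L$ otherwise. By (4), $P$ lies in a cell of $L'$. For any $Q\ne P$ and all large $n$, the ball is too small to contain both $P$ and $Q$, so (4) gives $\mathbb P_Q(L'_n=L_n)\to1$. Thus $L'$ retains every point of every cell of $L$ and gains $P$, and $L$ violates $(b)$. ∎

**Lemma 4 (Lin and Zhang's Sacrifice Lemma).** *If a method satisfies $(a)$ and $(c)$, and $P\in C_M$, then $M$ is minimal at $P$.*

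*Proof.* Let $N\subsetneq M$ be a model. By $(c)$, $C_M$ is open in $M$, so $C_M\cap N$ is open in $N$. This set is disjoint from $C_N$, which is dense in $N$ by $(a)$. Hence it is empty, and $P\notin N$. ∎

*Proof of clause 1 of theorem 2 and clause 3 of theorem 1.* Take a method satisfying $(a)$+$(b)$+$(c)$. By the two lemmas, every $P$ lies in exactly one cell, and that cell belongs to a model minimal at $P$. So the method fails in every non-minimal state and succeeds in every u-minimal state.

Now let $(G,P)$ be faithful. For any causal state $(G',P)$ we have $\mathcal I(G')\subseteq\mathcal I(P)=\mathcal I(G)$, and so $M_G\subseteq M_{G'}$ by (2). Hence $M_G$ is the only model minimal at $P$, and $(G,P)$ is u-minimal. This completes clause 1 of theorem 2 and gives clause 3.1. If $(G',P)$ is unfaithful, those inclusions are proper, so $(G',P)$ is not minimal. This gives clause 3.2. ∎

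## 7. Closing: Other Kinds of Variables

Lin and Zhang conjectured that their theorems extend to linear Gaussian models, and suggested that they extend to other variables with infinite ranges. The present proof makes little use of finite ranges. For instance, the bound (4) does not depend on the number of values. Appendix C checks that the proof applies to countably valued variables and to linear Gaussian networks with positive error variances.

It does not settle the case of unrestricted continuous variables. There the empirical distribution need not converge in total variation, while conditional independence is not a closed condition in the weak topology (see Boeken et al., 2026).

## Appendix A. Proof of Existence (Clause 2 of Theorem 1)

**Lemma 5.** *If $M$ and $N$ are models with $M\not\subseteq N$, then $M\setminus N$ is open and dense in $M$.*

*Proof.* It is open in $M$ because $N$ is closed. For density, write $M=M_G$, let $P\in M$, and fix $Q\in M\setminus N$. Factorize $P$ and $Q$ as in (1), with tables $p_i$ and $q_i$. For $0\le t\le1$, put
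$$
P_t(x)=\prod_{i=1}^K\big((1-t)p_i+tq_i\big)\big(x_i\mid x_{\mathrm{pa}(i)}\big).
$$
By (1), this is a path in $M$ from $P_0=P$ to $P_1=Q$. One of the polynomials $f$ that define $N$ is nonzero at $Q$. Then $f(P_t)$ is a polynomial in $t$ that is nonzero at $t=1$, so it has finitely many roots. Hence $P_t\in M\setminus N$ for all small $t>0$, and $P_t\to P$ as $t\to0$. ∎

Call a list $M_1,\dots,M_k$ of all the models, without repetition, **ascending** if each model comes after all the models properly included in it. Such a list exists, since any finite partial order extends to a linear order.

**Proposition 6.** *Given an ascending list, let $L$ output the first model that meets $B_n$. Then $L$ satisfies $(a)$+$(b)$+$(c)$, and the cell of $M_i$ is*
$$
U_i=M_i\setminus(M_1\cup\dots\cup M_{i-1}).
$$

*Proof.* The method is well defined because the model $\mathcal D$ always meets $B_n$.

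Let $P\in U_i$. Models are closed, so there is an $\epsilon>0$ such that every point of $M_1\cup\dots\cup M_{i-1}$ is at distance at least $2\epsilon$ from $P$. Take any $Q\in M_i$ with $\|Q-P\|<\epsilon$, and any $n$ with $2n^{-1/4}\le\epsilon$. If $Q\in B_n$, then $B_n$ meets $M_i$ and all its points are at distance less than $2\epsilon$ from $P$, so the output is $M_i$. By (4), for all such $Q$ and $n$,
$$
\mathbb P_Q(L_n=M_i)\ \ge\ 1-n^{-1/2}. \tag{5}
$$

Taking $Q=P$ shows that $U_i\subseteq C_{M_i}$. The sets $U_i$ cover $\mathcal D$ and the cells are disjoint, so $U_i=C_{M_i}$. Now lemma 3 gives $(b)$, and (5) gives $(c)$.

For $j<i$ we have $M_i\not\subseteq M_j$, because the list is ascending. By lemma 5, $M_i\cap M_j$ is nowhere dense in $M_i$. So is the finite union $\bigcup_{j<i}(M_i\cap M_j)=M_i\setminus U_i$, which gives $(a)$. ∎

This proves clause 2 of theorem 1.

## Appendix B. Proof of the Remaining Clauses

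*Clause 1 of theorem 1.* The model of the edgeless graph consists of the product distributions. Since $K\ge2$, it differs from the model $\mathcal D$. A product distribution lies in both models but in at most one of their cells, so every method fails in some state. ∎

*Clause 2 of theorem 2.* Let $M$ be any model minimal at $P$. In an ascending list, move $M$ and all the models included in it to the front, keeping their relative order. The new list is ascending, and $M$ is its first model containing $P$. By proposition 6, some method satisfying $(a)$+$(b)$+$(c)$ has $P\in C_M$.

If $(G,P)$ is minimal but not u-minimal, apply this first to $M_G$ and then to a different model minimal at $P$. The first method converges to the truth in $(G,P)$, and the second does not. ∎

Both theorems are now proved in full.

## Appendix C. Two Extensions

**Proposition 7.** *Theorems 1 and 2 also hold*

1. *when the variables may have countably infinite ranges;*
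2. *when the variables are real, $\mathcal D$ consists of the Gaussian distributions with positive definite covariance, and methods are required to be measurable.*

*Proof.* In both cases $\mathcal D$ is a model, and the product distributions in it form a different, nonempty model. Beyond that, the arguments above use only four facts:

- the equivalence (2);
- that the norm induces the total variation topology, in which models are closed;
- that $\mathbb P_Q(Q\in B_n)\to1$ uniformly over norm-bounded sets of distributions $Q$;
- lemma 5.

*Countable ranges.* Use the $\ell^2$ norm. The factorization (1) remains valid, and the proofs of (2) and (4) are unchanged. We have $\|P-Q\|\le2\Delta(P,Q)$. Conversely, $\ell^2$ convergence within $\mathcal D$ implies pointwise convergence, and hence convergence in total variation by Scheffé's lemma. The left side of (3) is continuous in total variation, so models are closed.

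For lemma 5, expanding the product gives
$$
P_t=\sum_{J\subseteq\{1,\dots,K\}}t^{|J|}(1-t)^{K-|J|}P^J,
$$
where the distribution $P^J$ uses the tables $q_i$ for $i\in J$ and $p_i$ otherwise. So $P_t\to P$ in total variation, and each marginal probability of $P_t$ is a polynomial in $t$. The proof of lemma 5 then applies with $f$ of the form (3).

*Gaussians.* Let $X$ be the vector of the variables, and put $Y=(X,XX^{\mathsf T})$. Identify $P$ with the point $\mathbb E_PY$ of a Euclidean space, and let $\hat P_n$ be the sample mean of $Y$. In proposition 6, output $\mathcal D$ if $B_n$ is empty. The event that $B_n$ meets a fixed set is open in the sample space, so the methods constructed are measurable.

Within $\mathcal D$, convergence of these moments implies convergence in total variation, by Scheffé's lemma. The converse holds because weak convergence of Gaussians implies convergence of their means and covariances. Chebyshev's inequality gives (4) with $n^{-1/2}$ multiplied by $\mathbb E_Q\|Y-\mathbb E_QY\|^2$. This factor is a polynomial in the mean and covariance of $Q$, so it is bounded on bounded sets.

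Independence of $\mathbf U$ and $\mathbf V$ given $\mathbf W$ holds exactly when all minors of order $|\mathbf W|+1$ of the covariance submatrix $\Sigma_{\mathbf U\cup\mathbf W,\,\mathbf V\cup\mathbf W}$ vanish (Drton, Sturmfels, and Sullivant, 2009, section 3.1). So models are again closed sets defined by polynomials.

Regressing each variable on its parents shows that $M_G$ consists of the laws of $\mu+(I-A)^{-1}\eta$. Here $A_{ij}=0$ unless $X_j$ is a parent of $X_i$, and $\eta$ is a centered Gaussian with positive diagonal covariance $\Omega$. By acyclicity, $(I-A)^{-1}=I+A+\dots+A^{K-1}$. Interpolating $(\mu,A,\Omega)$ linearly therefore joins any two points of $M_G$ by a polynomial path in $M_G$, which is what the proof of lemma 5 needs.

Finally, the right-to-left direction of (2) is unchanged. For the other direction, every graph $G$ has a nondegenerate Gaussian $P$ with $\mathcal I(P)=\mathcal I(G)$ (Spirtes et al., 2000, theorem 3.2). If $M_G\subseteq M_{G'}$, then $P\in M_{G'}$, and so $\mathcal I(G')\subseteq\mathcal I(P)=\mathcal I(G)$. ∎
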